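# Acceleration by Hysteresis for Nonexpansive Mappings, Strict Pseudocontractions and Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U$ be a nonexpansive self-mapping of a real Hilbert space with a fixed point. Mann's iteration is Fejér monotone, but its worst-case residual has order $n^{-1/2}$. Halpern's iteration has the optimal order $1/n$, but it can reach a fixed point and leave it. For each $\varepsilon\in(0,1/2]$ we add to Mann's iteration a hysteresis term with constant coefficients, carried by countably many auxiliary vectors. The new iteration evaluates $U$ only at its iterates, and it never increases the distance to a fixed point by more than a total factor $1+\varepsilon$. Its residual is $O(1/(\varepsilon n))$, uniformly over starting points within distance one of a fixed point. On each problem the iterates converge strongly and the residual is $o(1/n)$. In contrast, in infinite dimensions a deterministic method whose evaluation points are exactly Fejér monotone cannot beat the order $n^{-3/4}$. No linear time-invariant scheme attains the order $1/n$, whatever its memory. We apply the results to the parallel and cyclic algorithms for strict pseudocontractions and an equilibrium problem. There, with constant parameters, the rate holds for the residual of the combined mapping.

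## 1. Introduction

Throughout, $C$ denotes a nonempty closed convex set in a real Hilbert space $H$. For $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem is

$$EP(f)=\{x\in C: f(x,y)\ge 0\ \text{ for all } y\in C\}.$$

Following [1], we call $S:C\to C$ a $\kappa$-strict pseudocontraction, where $0\le\kappa<1$, when

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.1}$$

The case $\kappa=0$ is that of nonexpansive mappings.

Acedo and Xu [2] studied parallel and cyclic algorithms for finitely many strict pseudocontractions. Duan and Zhao [3] added an equilibrium problem and obtained strong convergence by hybrid projections. Each of these algorithms is built on a step of Mann's iteration [4],

$$x_{n+1}=\alpha x_n+(1-\alpha)Ux_n,$$

with $U$ nonexpansive. This iteration is *stationary*: its rule does not depend on $n$. It is also *Fejér monotone*: no step increases the distance to any fixed point. However, it may converge only weakly [5], and for $0<\alpha<1$ its residual $\|x_n-Ux_n\|$ has worst-case order $n^{-1/2}$; see [6] and Remark 3.5.

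Halpern's iteration [7], in the form $x_{n+1}=(x_0+(n+1)Ux_n)/(n+2)$, has residual $O(1/n)$ by work of Sabach and Shtern [8] and Lieder [9]. Park and Ryu [10] proved that this is optimal among deterministic methods, and they used restarts to obtain faster rates under growth conditions. Boţ and Nguyen [11] obtained $o(1/n)$ with weak convergence. Recently, Yoon and Grimmer [12] studied the structure of the family of exactly optimal algorithms. All these methods use coefficients that depend on the iteration counter. Halpern's iteration is also not Fejér monotone up to any factor: for $U=-I$ it gives $x_1=0$ and then $x_2=x_0/3$. For monotone equations, stationary linear methods with finite memory cannot beat the order $n^{-1/2}$ [13].

We ask whether acceleration really requires giving up the two properties of Mann's iteration. Fix $\varepsilon\in(0,1/2]$. For $j\in\mathbb Z$, let $P_j$ be the projection onto the ball $B_j=\{v\in H:\|v\|\le 3^j\}$, and put

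$$w_j=\frac{2\varepsilon}{3(|j|+1)(|j|+2)},\qquad\text{so that}\quad\sum_{j\in\mathbb Z}w_j=\varepsilon .$$

With $y_n=Ux_n$ and $v_0^j=0$, consider

$$\begin{aligned}
v_{n+1}^j&=P_j\big(v_n^j+y_n-x_n\big),\qquad j\in\mathbb Z,\\
x_{n+1}&=\varepsilon x_n+(1-\varepsilon)y_n+\sum_{j\in\mathbb Z}w_j\big(v_{n+1}^j-v_n^j\big).
\end{aligned}\tag{1.2}$$

Our main result, Theorem 3.3, applies to every nonexpansive $U:H\to H$ with a fixed point. For every fixed point $z$ and all $m>n\ge0$, it gives

$$\|x_m-z\|\le(1+\varepsilon)\|x_n-z\|,\qquad
\|x_m-Ux_m\|\le\frac{M_0}{\varepsilon}\cdot\frac{D_n(1+\ln^2D_n)}{m-n}. \tag{1.3}$$

Here $D_n$ is the distance from $x_n$ to the fixed point set, and $M_0$ is an absolute constant. The residual estimate starts afresh from every iterate, although the algorithm is never restarted. This yields the rate $o(1/n)$ on each problem, as well as accelerated rates under error bounds whose constants are unknown to the algorithm. The iterates converge strongly to a fixed point, which we do not claim to be the nearest one.

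Sections 4 and 5 treat the parallel and cyclic algorithms of [3]. Section 6 shows that the order $1/n$ is lost, for deterministic methods in infinite dimensions, if all evaluation points must be exactly Fejér monotone. It is also lost if the memory term must be linear and time-invariant.

The first line of (1.2) is the discrete *stop operator*, and a weighted sum of stops is the Prandtl–Ishlinskii model of hysteresis [14, 15]. Lemma 3.1 is a discrete form of the standard energy inequality for that model. Proposition 3.2 deduces stability and strong convergence from it. The latter argument goes back to Moreau's theorem on fixed point sets with interior [16], and it is related to the use of dry friction by Adly and Attouch [17].

Our main contribution is the residual estimate. Its closest precedent known to us is Krejčí's $1/t$ decay for wave equations with scalar hysteresis [15], which uses the convexity of scalar hysteresis loops. We instead compare the orbit with all of its time shifts. This shows that, while the speed of the orbit stays large, the path formed by its residuals is nearly straight at every short time scale. A bounded, nearly straight path must be short.

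Our notation is as follows:

1. $F(U)$ is the fixed point set of $U$, and $d(x,Z)$ is the distance from $x$ to $Z$;
2. $\ell(D)=D(1+\ln^2D)$ and $\ell(0)=0$. This function is continuous and nondecreasing, because $\ell'(D)=(1+\ln D)^2$.

## 2. Preliminaries

The first two lemmas are verified by direct computation.

**Lemma 2.1.** *The following identities hold in $H$.*

(i) $\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2$ *for $t\in[0,1]$.*

(ii) $\displaystyle\sum_{1\le s<t\le K}\langle a_t-a_s,b_t-b_s\rangle=K\sum_{t=1}^K\langle a_t,b_t\rangle-\Big\langle\sum_{t=1}^Ka_t,\sum_{t=1}^Kb_t\Big\rangle$.

**Lemma 2.2.** *Let $B$ be the closed ball of radius $\rho\ge0$ about $0$. For $v\in B$ and $d\in H$, put $v_+=P_B(v+d)$ and $c=v+d-v_+$. Then*

$$\|v_+-v\|\le\|d\|,\qquad\|c\|\le\|d\|,\qquad\langle c,v_+\rangle=\rho\|c\|.$$

*In particular, $\langle c,v_+-b\rangle\ge0$ for every $b\in B$.*

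**Lemma 2.3** (see [1]). *If $S$ is a $\kappa$-strict pseudocontraction and $\kappa\le\lambda<1$, then $\lambda I+(1-\lambda)S$ is nonexpansive. In particular, $S$ is continuous.*

We use the customary hypotheses on the bifunction:

(A1) $f(x,x)=0$ on $C$;

(A2) $f(x,y)+f(y,x)\le0$ on $C\times C$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$ whenever $x,y,z\in C$;

(A4) every function $f(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.4** (see [18, 19]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one point $u=T_rx\in C$ with*

$$f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0,\qquad y\in C. \tag{2.1}$$

*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=EP(f)$.*

**Lemma 2.5.** *Assume (A1)–(A4). Let $S_1,\dots,S_N:C\to C$ be $\kappa$-strict pseudocontractions, and let $z\in EP(f)$ be fixed by all of them. Let $\alpha\in[0,1)$, $\lambda\in[\kappa,1)$, $r>0$, and $\eta_i\ge0$ with $\sum_i\eta_i=1$. For $x\in H$, put*

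$$u=T_rx,\qquad y=\alpha x+(1-\alpha)\Big(\lambda u+(1-\lambda)\sum_i\eta_iS_iu\Big).$$

*Then*

$$\|y-z\|^2\le\|x-z\|^2-(1-\alpha)\Big(\|x-u\|^2+(1-\lambda)(\lambda-\kappa)\sum_i\eta_i\|u-S_iu\|^2\Big). \tag{2.2}$$

*Proof.* Lemma 2.1(i) and (1.1) give

$$\|\lambda u+(1-\lambda)S_iu-z\|^2\le\|u-z\|^2-(1-\lambda)(\lambda-\kappa)\|u-S_iu\|^2 .$$

Firm nonexpansiveness gives $\|u-z\|^2\le\|x-z\|^2-\|x-u\|^2$. Now use the convexity of $\|\cdot\|^2$. □

**Lemma 2.6** (Kirszbraun–Valentine; see [20]). *A nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

**Lemma 2.7** (Herglotz; see [21]). *Let $P$ be holomorphic in the unit disc, with $\operatorname{Re}P>0$ and $P(0)$ real. Then $P(\zeta)=\int\frac{u+\zeta}{u-\zeta}\,d\nu(u)$ for a finite positive measure $\nu$ on the unit circle. Hence, by dominated convergence, $(1-\zeta)P(\zeta)\to2\nu(\{1\})$ as $\zeta\to1$ nontangentially.*

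## 3. Hysteresis Algorithm

A *state* is a pair $\xi=(x,v)$, where $x\in H$ and $v=(v^j)_{j\in\mathbb Z}$ is a bounded family with $v^j\in B_j$. Given a *trial point* $y\in H$, put

$$d=y-x,\qquad v_+^j=P_j(v^j+d),\qquad c^j=v^j+d-v_+^j,\qquad x_+=y-\sum_jw_jc^j. \tag{3.1}$$

This is one step of (1.2). By Lemma 2.2 the series converges absolutely and $\xi_+=(x_+,v_+)$ is a state. Along a run we write $\xi_n$, $d_n$ and $c_n^j$ for these quantities. Thus

$$\sum_{t=p}^{q-1}d_t=\sum_{t=p}^{q-1}c_t^j+v_q^j-v_p^j,\qquad p<q. \tag{3.2}$$

On the vector space of all pairs $(x,v)$ with $v$ bounded, define

$$s(x,v)=x-\sum_jw_jv^j,\qquad\|(x,v)\|_*^2=\frac{\|s(x,v)\|^2}{1-\varepsilon}+\sum_jw_j\|v^j\|^2 .$$

This is an inner product norm, and

$$\|x\|\le\|(x,v)\|_*,\qquad\|(x,0)\|_*=\frac{\|x\|}{\sqrt{1-\varepsilon}},\qquad s(\xi_+)=s(\xi)+(1-\varepsilon)d. \tag{3.3}$$

The inequality holds because $x$ is a convex combination of $s(x,v)/(1-\varepsilon)$ and the $v^j$, with weights $1-\varepsilon$ and $w_j$.

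**Lemma 3.1.** *Apply (3.1) to states $\xi,\tilde\xi$ with trial points $y,\tilde y$. Then*

$$\|\xi_+-\tilde\xi_+\|_*^2+2\sum_jw_j\langle c^j-\tilde c^j,v_+^j-\tilde v_+^j\rangle\le\|\xi-\tilde\xi\|_*^2+\|y-\tilde y\|^2-\|x-\tilde x\|^2 . \tag{3.4}$$

*Every term of the series is nonnegative.*

*Proof.* Nonnegativity follows from Lemma 2.2. Put $e=d-\tilde d$. Since $v^j-\tilde v^j+e=(v_+^j-\tilde v_+^j)+(c^j-\tilde c^j)$, we have

$$\|v_+^j-\tilde v_+^j\|^2+2\langle c^j-\tilde c^j,v_+^j-\tilde v_+^j\rangle\le\|v^j-\tilde v^j+e\|^2 .$$

By (3.3), the left side of (3.4) is therefore at most

$$\frac{\|s(\xi-\tilde\xi)+(1-\varepsilon)e\|^2}{1-\varepsilon}+\sum_jw_j\|v^j-\tilde v^j+e\|^2=\|\xi-\tilde\xi\|_*^2+2\langle x-\tilde x,e\rangle+\|e\|^2 .$$

This equals the right side of (3.4), because $y-\tilde y=x-\tilde x+e$. □

In particular, when $y=Ux$ with $U$ nonexpansive, (1.2) is the Picard iteration of a single mapping of states that is nonexpansive for $\|\cdot\|_*$.

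**Proposition 3.2.** *Let $Z\subset H$ be nonempty. Run (1.2) from any state, with trial points satisfying $\|y_n-z\|\le\|x_n-z\|$ for all $n$ and all $z\in Z$. Then:*

(i) $\|x_m-z\|\le(1+\varepsilon)\|x_n-z\|$ *for $m\ge n$ and $z\in Z$;*

(ii) $\big\|\sum_{t=p}^{q-1}d_t\big\|\le4\,d(x_n,Z)$ *for $n\le p<q$;*

(iii) *$\{x_n\}$ converges strongly, and $d_n\to0$.*

*Proof.* A state $(z,b)$ with trial point $z$ is its own successor, and all its vectors $c^j$ vanish. Comparing the run with $(z,v_n)$ in Lemma 3.1, we get

$$\|\xi_m-(z,v_n)\|_*\le\|\xi_n-(z,v_n)\|_*=\frac{\|x_n-z\|}{\sqrt{1-\varepsilon}},\qquad m\ge n.$$

Since $(1-\varepsilon)^{-1/2}\le1+\varepsilon$ for $\varepsilon\le1/2$, (i) follows from (3.3). The same estimate gives

$$(1-\varepsilon)\Big\|\sum_{t=p}^{q-1}d_t\Big\|=\|s(\xi_q-\xi_p)\|\le\sqrt{1-\varepsilon}\,\|\xi_q-\xi_p\|_*\le2\|x_n-z\|,$$

which proves (ii).

Next compare the run with $(z,0)$. Lemmas 2.2 and 3.1 give

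$$2w_j3^j\sum_n\|c_n^j\|\le\|\xi_0-(z,0)\|_*^2\qquad\text{for each } j.$$

By (3.2), $\|\sum_{t=p}^{q-1}d_t\|\le\sum_{t\ge p}\|c_t^j\|+2\cdot3^j$. Letting $p\to\infty$ and then $j\to-\infty$ shows that $\sum_td_t$ converges in norm. So $d_n\to0$, and by (3.2) each sequence $\{v_n^j\}_n$ converges.

Let $\beta=\sup_j\|v_0^j\|+\sup_n\|\sum_{t<n}d_t\|$. If $3^j\ge\beta$, induction gives $v_n^j=v_0^j+\sum_{t<n}d_t$. Hence $\|v_n^j\|\le\beta$ for all $j$ and $n$. By dominated convergence,

$$x_n=s(\xi_0)+(1-\varepsilon)\sum_{t<n}d_t+\sum_jw_jv_n^j$$

converges in norm. □

**Theorem 3.3.** *There is an absolute constant $M_0$ with the following property. Let $U:H\to H$ be nonexpansive with $F(U)\ne\emptyset$, and let $0<\varepsilon\le1/2$. Generate $\{x_n\}$ by (1.2) with $y_n=Ux_n$, starting from any state, and put $D_n=d(x_n,F(U))$. Then $\{x_n\}$ converges strongly to a point $\bar x\in F(U)$. For all $m>n\ge0$ and $z\in F(U)$,*

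$$\|x_m-z\|\le(1+\varepsilon)\|x_n-z\|, \tag{3.5}$$

$$\|x_m-Ux_m\|\le\frac{M_0\,\ell(D_n)}{\varepsilon\,(m-n)}. \tag{3.6}$$

*In particular, $m\|x_m-Ux_m\|\to0$. If $D_0\le1$, then $\|x_m-Ux_m\|\le M_0/(\varepsilon m)$ for all $m\ge1$.*

*Proof.* Proposition 3.2 gives (3.5) and strong convergence. The limit is a fixed point because $d_n\to0$. If $D_n=0$, then (3.6) follows from (3.5). So fix $n$ with $D_n>0$, and define $J\in\mathbb Z$, $R$ and $\omega$ by

$$3^{J-1}<D_n\le3^J=R,\qquad\omega=\frac{\varepsilon}{9(|J|+2)^2}.$$

The sequence $(1+i/2)^2(5/6)^i$, $i\ge0$, is largest at $i=9$, where it is less than $6$. Hence

$$w_{J-i}\ge\frac{2\varepsilon}{3(|J|+2)^2(1+i/2)^2}\ge\omega\Big(\frac56\Big)^i,\qquad i\ge0. \tag{3.7}$$

*Step 1. The speed $\sigma_t=\|\xi_{t+1}-\xi_t\|_*$ is nonincreasing, and*

$$\sigma_t\le\|d_t\|\le\sqrt2\,\sigma_t,\qquad\sigma_n\le2R. \tag{3.8}$$

Monotonicity follows from Lemma 3.1 applied to $\xi_{t+1}$ and $\xi_t$. By (3.3),

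$$\sigma_t^2=(1-\varepsilon)\|d_t\|^2+\sum_jw_j\|v_{t+1}^j-v_t^j\|^2 .$$

By Lemma 2.2, this lies between $\|d_t\|^2/2$ and $\|d_t\|^2$. Finally, $\|d_n\|\le2D_n$ because $U$ is nonexpansive.

In Steps 2–4, fix an index $p\ge n$ and a number $\sigma>0$ with $\sigma_p\le\sigma\le2R$.

*Step 2. For every $j\in\mathbb Z$ and every lag $l\ge1$,*

$$\sum_{t\ge p}\big\langle c_{t+l}^j-c_t^j,\;v_{t+l+1}^j-v_{t+1}^j\big\rangle\le\frac{l^2\sigma^2}{2w_j}, \tag{3.9}$$

*and all the terms are nonnegative.*

Apply Lemma 3.1 to $\xi_{t+l}$ and $\xi_t$. Use the nonexpansiveness of $U$, keep only the term with index $j$, and sum over $t\ge p$. The sum telescopes, and $\|\xi_{p+l}-\xi_p\|_*\le l\sigma$ by Step 1.

*Step 3. We compare the lengths of two inscribed polygons.*

Let $\tau$ be a positive integer. For a divisor $K$ of $\tau$, split $\{p,\dots,p+\tau-1\}$ into $\tau/K$ consecutive blocks $I$ of length $K$, and put

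$$\Lambda(K)=\sum_I\Big\|\sum_{t\in I}d_t\Big\|.$$

We claim that for every even divisor $K$ of $\tau$ and every $j\in\mathbb Z$,

$$\Lambda(K/2)\le\Lambda(K)+\frac{6\cdot3^j\tau}{K}+\frac{K^2\sigma^2}{6\cdot3^jw_j}. \tag{3.10}$$

Write $\rho=3^j$ and omit the superscript $j$. We have $\langle c_t,v_{t+1}\rangle=\rho\|c_t\|$ and $\|v_{t+1}\|\le\rho$. So for each block $I$ of length $K$, Lemma 2.1(ii) gives

$$\sum_{\substack{s,t\in I\\ s<t}}\langle c_t-c_s,v_{t+1}-v_{s+1}\rangle\ge K\rho\Big(\sum_{t\in I}\|c_t\|-\Big\|\sum_{t\in I}c_t\Big\|\Big).$$

Sum over the blocks. Each pair $(s,t)$ occurs at most once, and its lag is less than $K$. By Step 2, the left sides add up to at most

$$\sum_{l<K}\frac{l^2\sigma^2}{2w_j}\le\frac{K^3\sigma^2}{6w_j}.$$

Therefore

$$\sum_{t=p}^{p+\tau-1}\|c_t\|\le\sum_I\Big\|\sum_{t\in I}c_t\Big\|+\frac{K^2\sigma^2}{6\rho w_j}.$$

By (3.2), the sums of $d_t$ and of $c_t$ over any block differ by at most $2\rho$ in norm. Applying this to the blocks of length $K/2$ and of length $K$, we obtain

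$$\Lambda(K/2)\le\sum_{t=p}^{p+\tau-1}\|c_t\|+\frac{4\rho\tau}K,\qquad\sum_I\Big\|\sum_{t\in I}c_t\Big\|\le\Lambda(K)+\frac{2\rho\tau}K .$$

The last three inequalities prove (3.10).

*Step 4. With $M_1=176\cdot1201$, there is a positive integer $\tau\le M_1R/(\omega\sigma)$ such that $\sigma_{p+\tau}\le\sigma/2$.*

Let $K$ be the power of two with $88R/\sigma\le K<176R/\sigma$. It is an integer, since $\sigma\le2R$. Put $\tau=K\lceil1200/\omega\rceil$. As $\omega\le1$, we have $\tau\le M_1R/(\omega\sigma)$.

Proposition 3.2(ii) gives $\Lambda(K)\le4R\tau/K$. For $0\le i<\log_2K$, apply (3.10) with block length $2^{-i}K$ and with $j=J-i$. Adding these inequalities and using (3.7), we get

$$\begin{aligned}
\Lambda(1)&\le\frac{4R\tau}K+\frac{6R\tau}K\sum_{i\ge0}\Big(\frac23\Big)^i+\frac{K^2\sigma^2}{6\omega R}\sum_{i\ge0}\Big(\frac9{10}\Big)^i\\
&=\frac{22R\tau}K+\frac{5K^2\sigma^2}{3\omega R}\le\frac{\sigma\tau}4+\frac{300K\sigma}\omega\le\frac{\sigma\tau}2 .
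\end{aligned}$$

On the other hand, $\Lambda(1)=\sum_{t=p}^{p+\tau-1}\|d_t\|\ge\tau\sigma_{p+\tau}$ by Step 1. This proves the claim.

*Step 5. We deduce (3.6).*

Starting at $p=n$, apply Step 4 successively with $\sigma=2R,R,R/2,\dots$. For every integer $k\ge0$ this gives

$$\sigma_m\le2^{1-k}R\qquad\text{whenever}\qquad m-n\ge\frac{M_1(2^k-1)}{2\omega}.$$

Given $m>n$, take the largest $k$ satisfying the condition on the right. Then $m-n<M_12^k/\omega$, so (3.8) yields

$$\|d_m\|\le\frac{2\sqrt2\,M_1R}{\omega(m-n)}.$$

Now $R<3D_n$ and $(|J|+2)^2\le(|\ln D_n|+3)^2\le10(1+\ln^2D_n)$. Hence $R/\omega\le270\,\ell(D_n)/\varepsilon$, and (3.6) holds with $M_0=540\sqrt2\,M_1$.

For the last two assertions of the theorem, take $n=\lfloor m/2\rfloor$ and use $D_n\to0$, or take $n=0$ and use $\ell(1)=1$. □

The constant $M_0$ obtained here is large, and we have not tried to reduce it. If a bound $D\ge D_0$ is known, it can be taken as the unit of length. With radii $3^jD$, the estimate becomes $\|x_m-Ux_m\|\le M_0D/(\varepsilon m)$.

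**Corollary 3.4.** *In Theorem 3.3, suppose that $D_0\le1$ and that $D_n\le\mu\|x_n-Ux_n\|^\gamma$ for all $n$, where $\mu\ge1$ and $0<\gamma\le1$. For $0<\delta\le1/2$, we have $\|x_n-\bar x\|\le\delta$ for all $n\ge n(\delta)$, where*

$$n(\delta)=\begin{cases}O\big(\varepsilon^{-1}\mu\ln^3(1/\delta)\big),&\gamma=1,\\[2pt] O\big(\varepsilon^{-1}\mu^{1/\gamma}\delta^{1-1/\gamma}\ln^2(1/\delta)\big),&\gamma<1.\end{cases}$$

*The implied constants depend only on $\gamma$.*

*Proof.* Suppose that $D_n\le2^{-k}$ with $k\ge0$. By (3.6) and the error bound, $D_m\le2^{-k-1}$ as soon as

$$m-n\ge M_0\varepsilon^{-1}(1+k^2)\,2^{-k}\,(2^{k+1}\mu)^{1/\gamma}.$$

Add these waiting times over $0\le k<\lceil\log_2(3/\delta)\rceil$. Finally, (3.5) gives $\|x_m-\bar x\|\le3D_n$ for $m\ge n$. □

**Remark 3.5.** For a plane rotation with $\|x-Ux\|=\|x\|/\mu$, Lemma 2.1(i) shows that every Mann step satisfies

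$$\|x_{n+1}\|^2\ge\Big(1-\frac1{4\mu^2}\Big)\|x_n\|^2 .$$

Starting from a unit vector, Mann's iteration therefore needs at least a constant times $\mu^2\ln(1/\delta)$ steps, whereas Corollary 3.4 is linear in $\mu$. Taking $\mu=\sqrt n$ shows that Mann's residual order $n^{-1/2}$ cannot be improved.

**Remark 3.6** (finite storage). Start with $v_0=0$, and at step $t$ replace $B_j$ by $\{0\}$ whenever $3^j<(t+1)^{-3}$. The balls increase with $t$, so the proofs of Proposition 3.2(i) and (ii) are unchanged.

From a given state, the modified and exact successors have the same value of $s$, and they differ by at most $(t+1)^{-3}$ in $\|\cdot\|_*$. By Lemma 3.1, the modified run therefore stays within $e_n=\sum_{t\ge n}(t+1)^{-3}$ of the exact run started at $\xi_n$. Consequently it converges strongly, it satisfies (3.5), and it satisfies (3.6) with the extra term $2e_n=O(n^{-2})$. Its residual is again $o(1/n)$.

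All vectors $v_n^j$ with $3^j\ge\max\{1,4D_0\}$ equal $\sum_{t<n}d_t$. Hence step $n$ needs only $O(\ln(n+2)+\ln(D_0+2))$ stored vectors and vector operations.

## 4. Parallel Algorithm

We now take the trial point of [3, Theorem 3.1] and replace the hybrid projection by (1.2). The iterates need not lie in $C$. This is harmless, since $T_r$ maps all of $H$ into $C$.

**Theorem 4.1.** *Let $f$ satisfy (A1)–(A4). Let $S_i:C\to C$ be a $\kappa_i$-strict pseudocontraction for $1\le i\le N$, put $\kappa=\max_i\kappa_i$, and suppose that*

$$F=EP(f)\cap\bigcap_{i=1}^NF(S_i)\ne\emptyset .$$

*Let $\alpha_n\in[0,a]$ and $\lambda_n\in[\kappa,b]$ with $a,b<1$, and let $r_n>0$ with $\liminf_nr_n>0$. Let $\eta_i^{(n)}\ge0$ satisfy $\sum_i\eta_i^{(n)}=1$ for each $n$ and $\limsup_n\eta_i^{(n)}>0$ for each $i$. For $x_0\in H$ and $0<\varepsilon\le1/2$, generate $\{x_n\}$ by (1.2) with*

$$\begin{aligned}
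u_n&=T_{r_n}x_n,\qquad A_n=\sum_{i=1}^N\eta_i^{(n)}S_i,\\
y_n&=\alpha_nx_n+(1-\alpha_n)\big(\lambda_nu_n+(1-\lambda_n)A_nu_n\big).
\end{aligned}\tag{4.1}$$

*Then $\{x_n\}$ converges strongly to a point of $F$, and (3.5) holds for all $z\in F$. If the parameters $\alpha_n,\lambda_n,r_n,\eta_i^{(n)}$ do not depend on $n$, then also*

$$\|x_m-y_m\|\le\frac{M_0\,\ell(d(x_n,F))}{\varepsilon(m-n)}\quad(m>n\ge0),\qquad n\|x_n-y_n\|\to0. \tag{4.2}$$

*Proof. Step 1. The sequence converges.*

By Lemma 2.5, Proposition 3.2 applies with $Z=F$. It gives (3.5), a strong limit $\bar x$, and $y_n-x_n\to0$. Then (2.2) gives $x_n-u_n\to0$. Thus $u_n\to\bar x$ and $\bar x\in C$.

*Step 2. The limit belongs to $F$.*

By (2.1), $u_n=T_1\big(u_n+(x_n-u_n)/r_n\big)$. Passing to the limit gives $\bar x=T_1\bar x$, so $\bar x\in EP(f)$. The identity

$$y_n-x_n=(1-\alpha_n)\big[(u_n-x_n)+(1-\lambda_n)(A_nu_n-u_n)\big]$$

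shows that $A_nu_n-u_n\to0$. For $z\in F$ and $u\in C$, (1.1) implies $(1-\kappa)\|u-S_iu\|^2\le2\langle u-S_iu,u-z\rangle$. Hence

$$(1-\kappa)\sum_i\eta_i^{(n)}\|u_n-S_iu_n\|^2\le2\langle u_n-A_nu_n,u_n-z\rangle\longrightarrow0 .$$

Since $\limsup_n\eta_i^{(n)}>0$ and $S_i$ is continuous, $S_i\bar x=\bar x$ for every $i$.

*Step 3. The rate holds for constant parameters.*

In this case $y_n=Ux_n$ for one mapping $U:H\to H$. It is nonexpansive by Lemmas 2.3 and 2.4, and $F\subset F(U)$. Since $\ell$ is nondecreasing, Theorem 3.3 gives (4.2). □

**Remark 4.2.** Let the parameters be constant. If every $S_i$ is the identity, (2.1) gives

$$f(u_n,y)\ge-\frac{\|x_n-y_n\|}{r(1-\alpha)}\,\|y-u_n\|,\qquad y\in C.$$

So the equilibrium inequality holds with error $o(1/n)$ on bounded sets. If $C=H$, $f=0$ and $N=1$, then $\|x_n-S_1x_n\|=o(1/n)$.

In general, (4.2) concerns the combined residual. For $\lambda>\kappa$, (2.2) converts it into the bound $o(n^{-1/2})$ for the separate residuals $\|x_n-u_n\|$ and $\|u_n-S_iu_n\|$. We do not claim the order $1/n$ for these.

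## 5. Cyclic Algorithm

Taking unit vectors as weights in Theorem 4.1 gives strong convergence and (3.5) when one mapping is used per step, in any order in which each index recurs infinitely often. To obtain the rate, we update the hysteresis term once per sweep.

**Theorem 5.1.** *Let $f$, $S_i$, $\kappa$ and $F\ne\emptyset$ be as in Theorem 4.1. Fix $\alpha\in[0,1)$, $\lambda\in(\kappa,1)$ and $r>0$, and put*

$$U_i=\alpha I+(1-\alpha)\big(\lambda I+(1-\lambda)S_i\big)T_r .$$

*For $x_0\in H$ and $0<\varepsilon\le1/2$, generate $\{x_n\}$ by (1.2) with $y_n=U_N\cdots U_1x_n$. Then $\{x_n\}$ converges strongly to a point of $F$. It satisfies (3.5) for all $z\in F$, and it satisfies (4.2).*

*Proof.* The mapping $U=U_N\cdots U_1$ is nonexpansive and fixes $F$. Let $x\in F(U)$ and $z\in F$. The distances from $z$ to the points $x,U_1x,U_2U_1x,\dots,Ux$ are nonincreasing. Since $Ux=x$, they are all equal.

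As $\lambda>\kappa$, (2.2) gives $T_rx=x$ and $S_1x=x$, so that $U_1x=x$. Repeating the argument gives $S_ix=x$ for every $i$. Thus $F(U)=F$, and Theorem 3.3 applies. □

## 6. Lower Bounds

By a *Fejér method* we mean a sequence of deterministic rules

$$x_{k+1}=\Phi_k(x_0,Ux_0,\dots,x_k,Ux_k)$$

such that $\|x_{k+1}-z\|\le\|x_k-z\|$ for every nonexpansive $U:H\to H$, every $x_0$, every $k$ and every $z\in F(U)$. The rules may be nonlinear and may use the whole history. As in (1.2), every evaluation point counts as an iterate.

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. Let $H$ be infinite dimensional and let $n\ge1$. Then there are a nonexpansive $U:H\to H$ with a unique fixed point $z^*$, and a point $x_0\ne z^*$, such that every Fejér method satisfies*

$$\min_{0\le k\le n}\|x_k-Ux_k\|\ge c\,n^{-3/4}\|x_0-z^*\| .$$

*Proof. Step 1. We construct the mapping.*

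Fix a smooth $\psi\ge0$ supported in $[0,1]$ with $\int\psi=1$. Let $g(u)=\int\psi(\tau)\psi(\tau+u)\,d\tau$. In terms of $L^2$ norms, $0\le g\le g(0)=\|\psi\|^2$ and $g(0)\ge1$. Choose $a\in(0,1)$ and $\delta>0$ with

$$g\ge\tfrac34\ \text{ on }[-a,a],\qquad\delta\|\psi'\|\le\tfrac14,\qquad\delta\|\psi\|<\tfrac34a .$$

Put

$$\Gamma=2\|\psi\|^2+1,\qquad h=\frac{\min\{a,\delta\sqrt{2/\Gamma}\}}{\sqrt{n+1}},\qquad L=(1+\sqrt\Gamma)(n+1)h+4 .$$

Identify $L^2(0,L)$ with a closed subspace of $H$. On this subspace let

$$(Ux)(\tau)=\begin{cases}1,&\tau<h,\\ x(\tau-h),&\tau>h.\end{cases}$$

Extend $U$ to $H$ by first projecting orthogonally onto the subspace. Then $U$ is nonexpansive, and its only fixed point is the constant function $z^*=1$.

For $0\le t\le L-1$, put $\psi_t=\psi(\cdot-t)$ and $q_t(\tau)=\int_\tau^\infty\psi_t$. Let $x_0=q_0$. For $h\le t\le L-1$ we have

$$Uq_{t-h}=q_t,\qquad\langle Ux,\psi_t\rangle=\langle x,\psi_{t-h}\rangle. \tag{6.1}$$

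*Step 2. We describe the function $\varphi_x(t)=\|x-q_t\|^2$ on $[0,L-1]$.*

Since $dq_t/dt=\psi_t$ and $\langle q_t,\psi_t\rangle=1/2$, for every $s\in[0,L-1]$ we have

$$\varphi_x'(t)=1-2\langle x,\psi_t\rangle=2\int_0^{t-s}g(u)\,du-2\langle x-q_s,\psi_t\rangle. \tag{6.2}$$

Consequently, if $\|x-q_s\|\le\delta$, then

$$\varphi_x''\le\Gamma,\qquad\varphi_x''(t)\ge1\ \text{ for }|t-s|\le a,\qquad\varphi_x'(t)>0\ \text{ for }t\ge s+a. \tag{6.3}$$

*Step 3. The iterates stay near the curve $t\mapsto q_t$.*

We construct numbers $h=s_0\le s_1\le\dots\le s_n$ and $\beta_0,\dots,\beta_{n-1}\ge0$ such that, for each $k\le n$:

(a) $\varphi_{x_k}$ is nondecreasing on $[s_k-h,L-1]$;

(b) $s_k\le(k+1)h+\sum_{i<k}\beta_i$;

(c) $\varphi_{x_k}(s_k)+\frac12\sum_{i<k}\beta_i^2\le\frac12(k+1)\Gamma h^2$.

By the Cauchy–Schwarz inequality and the choice of $h$ and $L$, conditions (b) and (c) imply

$$s_k\le L-4,\qquad\|x_k-q_{s_k}\|\le\delta. \tag{6.4}$$

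For $k=0$ the three conditions follow from (6.2), (6.3) and $\varphi_{x_0}(0)=\varphi_{x_0}'(0)=0$.

Suppose that they hold up to some $k<n$, and put $z=q_{s_k}$. By (6.1) and (a),

$$\|Ux_i-z\|\le\|x_i-q_{s_k-h}\|\le\|x_i-z\|,\qquad i\le k .$$

Lemma 2.6 now provides a nonexpansive $V:H\to H$ with $Vz=z$ and $Vx_i=Ux_i$ for $i\le k$. The method produces the same points $x_0,\dots,x_{k+1}$ for $V$ as for $U$. Writing $\varphi=\varphi_{x_{k+1}}$, the Fejér property for $V$ gives

$$\varphi(s_k)\le\varphi_{x_k}(s_k)\le\delta^2 . \tag{6.5}$$

So (6.3) applies to $\varphi$ with $s=s_k$. Let $t$ minimize $\varphi$ on $[s_k-h,L-1]$. Since $h\le a$, (6.3) shows that $t<s_k+a$ and that $\varphi$ is nondecreasing on $[t,L-1]$. Put

$$s_{k+1}=t+h,\qquad\beta_k=\max\{t-s_k,0\}.$$

Then $s_k\le s_{k+1}\le L-2$, and (a) and (b) hold for $k+1$.

If $t=s_k-h$, then $s_{k+1}=s_k$ and $\beta_k=0$, so (c) follows from (6.5). Otherwise $\varphi'(t)=0$, and (6.3) gives

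$$\varphi(s_{k+1})\le\varphi(t)+\tfrac12\Gamma h^2,\qquad\varphi(t)+\tfrac12\beta_k^2\le\varphi(s_k).$$

Together with (6.5), these prove (c) for $k+1$.

*Step 4. The residual stays large.*

For $k\le n$, (6.1)–(6.4) give

$$2\langle Ux_k-x_k,\psi_{s_k}\rangle=\varphi_{x_k}'(s_k)-\varphi_{x_k}'(s_k-h)\ge h .$$

Thus $\|x_k-Ux_k\|\ge h/(2\|\psi\|)$, while $\|x_0-z^*\|\le\sqrt L$. Up to absolute constants, $h$ is $n^{-1/2}$ and $L$ is $n^{1/2}$. The theorem follows. □

Next consider *linear time-invariant schemes*

$$x_n=x_0+\sum_{k=0}^{n-1}b_{n-k}(Ux_k-x_k), \tag{6.6}$$

where $b_1,b_2,\dots$ is any fixed real sequence. Mann's iteration is the case $b_k=1-\alpha$. The memory in (6.6) may be infinite.

**Theorem 6.2.** *For any real sequence $\{b_k\}$, apply (6.6) in $\mathbb C=\mathbb R^2$ to $Ux=\theta x$ with $x_0=1$. Then*

$$\sup_{|\theta|\le1}\ \sup_{n\ge0}\ (n+1)\,|x_n-Ux_n|=\infty .$$

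*Proof.* Suppose that the supremum is $M<\infty$. For $\operatorname{Re}h\ge0$, take $\theta=(h-\frac12)/(h+\frac12)$. Then $|\theta|\le1$ and $x_n=(h+\frac12)(x_n-Ux_n)$. The function $G_h(\zeta)=\sum_n(x_n-Ux_n)\zeta^n$ is holomorphic in the unit disc, and

$$|G_h'(\zeta)|\le\frac M{1-|\zeta|}. \tag{6.7}$$

Put $P(\zeta)=\frac12+\sum_{k\ge1}b_k\zeta^k$. As an identity of formal series, (6.6) reads

$$(1-\zeta)\big(P(\zeta)+h\big)G_h(\zeta)=1. \tag{6.8}$$

Taking $h=0$ shows that $P$ is the Taylor series of a function meromorphic in the disc, and (6.8) then holds throughout the disc. Hence $P$ omits the closed left half-plane. Near a pole it would take every sufficiently large value, so it has no poles. Thus $P$ is holomorphic with $\operatorname{Re}P>0$.

By Lemma 2.7 there is $\beta\ge0$ such that $tP(1-ts)\to\beta/s$ as $t\downarrow0$, locally uniformly for $\operatorname{Re}s>0$. For fixed $h$ with $\operatorname{Re}h>0$, (6.8) gives

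$$G_{h/t}(1-ts)=\frac1{s\,\big(tP(1-ts)+h\big)}\longrightarrow\frac1{\beta+hs}$$

locally uniformly in $s$. The derivatives in $s$ converge as well, so (6.7) yields

$$\frac{|h|}{|\beta+hs|^2}\le\frac M{\operatorname{Re}s},\qquad\operatorname{Re}h>0,\ \operatorname{Re}s>0 .$$

If $\beta=0$, this fails for $s=1$ and small $h>0$. If $\beta>0$, take $s=a+i$ and $h=\beta(a+i)$ with $a\downarrow0$. The left side is asymptotic to $1/(4\beta a^2)$, while the right side is $M/a$. This is again a contradiction. □

We leave open the best dependence on $\varepsilon$ in Theorem 3.3, and whether the exponent $3/4$ in Theorem 6.1 can be replaced by $1/2$.
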